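# Complex SOR Beyond Line-Segment Spectra: Arbitrary Orderings, Optimal Nodewise Parameters, and the Undamped Helmholtz Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complex SOR is well understood for consistently ordered matrices whose Jacobi spectrum lies on a line segment. We prove three results for more general problems. The first concerns Lagrange finite elements on quasi-uniform meshes, for second-order elliptic operators with real symmetric principal part in two or three dimensions. If Jacobi with some fixed complex weight has spectral radius at most $1-ch^2$, then SOR with one complex parameter has spectral radius at most $1-c'h$ for small $h$, in every ordering. This covers the undamped Helmholtz equation at any fixed wavenumber, with an impedance condition on part of the boundary. The second concerns matrices with a normalized Hermitian off-diagonal part and a complex diagonal in a compact convex set disjoint from $[-1,1]$. We give explicit nodewise parameters that, in a consistent ordering, attain the rate of the worst constant diagonal in that set. This is optimal in the worst case. Third, for the five-point undamped impedance problem on an $N\times N$ grid with constant wavenumber $1\le k\le N$, averaging $O(N)$ sweeps halves the error in an energy norm, uniformly in $k$ and in the ordering.

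**Keywords.** successive overrelaxation (SOR), complex relaxation parameter, local relaxation, convergence analysis, Helmholtz equation

**Mathematics Subject Classification.** 65F10, 65N22, 65N30

## 1 Introduction

Consider a linear system $Ax=b$ with $A\in\mathbb C^{n\times n}$, and write
$$A=D-E-F,$$
where $D=\operatorname{diag}(d_j)$ is nonsingular, $E$ is strictly lower triangular and $F$ is strictly upper triangular. Given nonzero relaxation parameters $W=\operatorname{diag}(\omega_j)$, a sweep of successive overrelaxation (SOR) is
$$x_{m+1}=x_m+M^{-1}(b-Ax_m),\qquad M=DW^{-1}-E. \tag{1.1}$$
Its iteration matrix is $\mathcal L_W=I-M^{-1}A$, written $\mathcal L_\omega$ if $W=\omega I$. The Jacobi matrix is $\mathcal J=I-D^{-1}A$. We write $\sigma$ for the spectrum, $\rho$ for the spectral radius and $R_\infty=-\log\rho$ for the asymptotic rate. Unmarked norms are Euclidean, and $\|x\|_H^2=x^*Hx$.

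**Definition 1.1.** The matrix $A$ is *consistently ordered* if there are integers $\ell_j$ such that $\ell_i=\ell_j+1$ whenever $E_{ij}\ne0$ or $F_{ji}\neq0$. The ordering is *red–black* if all $\ell_j\in\{0,1\}$.

For consistently ordered elliptic difference equations with real Jacobi spectrum, Young's theory [17, 18] turns $\rho(\mathcal J)=1-\mathcal O(h^2)$ into $\rho(\mathcal L_\omega)=1-\mathcal O(h)$. Complex parameters go back to Kredell [14]. If $\sigma(\mathcal J)$ lies on a complex segment $[-\tilde\mu,\tilde\mu]$ and contains its endpoints, the optimal parameter is
$$\omega_{\rm opt}(\tilde\mu)=\frac{2}{1+\sqrt{1-\tilde\mu^2}}. \tag{1.2}$$
Hocking and Greif [10] determined the resulting rate. For the Helmholtz equation with constant wavenumber $k$ and constant small damping $\alpha$, they found $R_\infty\approx\alpha kh/\sqrt2$. They asked when the speed of SOR survives for other spectra.

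This question matters because the segment hypothesis generally fails once the medium varies or the boundary absorbs, and consistent ordering fails on general meshes. Moreover, the rate above vanishes with $\alpha$, in line with the usual view that classical relaxation does not solve the undamped equation [4].

Existing theory covers parts of the question. More general spectra have been studied under consistent ordering; see [8] and its references. Without consistent ordering, fast convergence with real $\omega$ is known for positive definite problems, through the work of Garabedian [6], Kahan [13], and Fix and Larsen [5]. Nodewise parameters obtained by freezing the coefficients were proposed by Ehrlich [3], and complex nodewise parameters are used for multigrid smoothing in [9]. We know of no earlier proof that SOR has rate of order $h$ for indefinite Helmholtz discretizations on general meshes, nor of optimal nodewise parameters for a general complex diagonal.

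We prove the following.

1. For matrices of second order (Definition 2.3), a half-plane condition on $\sigma(\mathcal J)$ gives $\rho(\mathcal L_\omega)\le1-ch$ for a single complex $\omega$ (Theorem 2.4). For finite elements on fine quasi-uniform meshes this holds in every ordering. The condition is satisfied by Helmholtz problems with Lipschitz principal part, no gain, and absorption on an arbitrarily small open part of the domain or its boundary (Theorem 3.2). The constants depend on the wavenumber.

2. Let the off-diagonal part be Hermitian and suitably normalized, and let the $d_j$ lie in a compact convex set disjoint from $[-1,1]$. Then the parameters
$$\omega_j=\frac{(1-\zeta^2)\,d_j}{d_j-\zeta}, \tag{1.3}$$
with one explicit number $|\zeta|<1$, give $\rho\le|\zeta|$ in general and the worst-case optimal bound $\rho\le|\zeta|^2$ in a consistent ordering (Theorem 2.6). Applying (1.2) node by node can diverge on the same matrices.

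3. With $|\zeta|=1$ and $\operatorname{Im}d_j\ge0$, a weighted form of (1.3) makes the sweep nonexpansive (Theorem 2.7). For the five-point impedance problem with constant $1\le k\le N$, the average of $500N$ iterates halves the error (Theorem 3.3).

The intuition for the first result is Garabedian's view of SOR as a damped wave equation. The third is related to time-domain Helmholtz solvers [1], most closely to Stolk's leapfrog recurrence [16]. It also relies on a Cayley transform, a device used for shift splittings in [2] and for the convergent Born series in [12]. Here the transform is carried out by one ordinary SOR sweep.

Section 2 contains the matrix theory, Section 3 applies it to the Helmholtz equation, and Section 4 concludes.

## 2 Convergence Analysis

We begin with two lemmas that do not involve SOR. The first is a known inequality of Carleman type [7], with a proof included for completeness.

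**Lemma 2.1.** *If every eigenvalue of $I-X$ has modulus at least $m>0$, then*
$$\|(I-X)^{-1}\|\le \frac1m\exp\Big(\frac12+\frac{\|X\|_F^2}{2m^2}\Big).$$

*Proof.* In Schur form, $I-X=(I-\Lambda)(I-V)$, where $\Lambda$ is diagonal, $V$ is strictly triangular and $\|V\|_F\le\|X\|_F/m$. The singular values $s_1\ge\dots\ge s_n$ of $I-V$ have product $1$, and their squares sum to $n+\|V\|_F^2$. Hence
$$s_n^{-2}=\prod_{j<n}s_j^2\le\exp\sum_{j<n}(s_j^2-1)\le\exp(1+\|V\|_F^2).\qquad\square$$

For $d\in\mathbb C\setminus[-1,1]$, let $\psi(d)$ be the root of $\psi+\psi^{-1}=2d$ in the open unit disk. This function is analytic, and
$$|\psi|+|\psi|^{-1}=|d-1|+|d+1|,\qquad \omega_{\rm opt}(1/d)=1+\psi(d)^2.$$

**Lemma 2.2.** *Let $K\subset\mathbb C\setminus[-1,1]$ be compact and convex. Let $d_*$ minimize $|d-1|+|d+1|$ over $K$, and put $\zeta=\psi(d_*)$.*

*(i) For $d\in K$, the number $g=2(d-d_*)/(\zeta^{-1}-\zeta)$ satisfies $\operatorname{Re}g\ge0$, and*
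$$\frac{d-\zeta}{1-\zeta^2}=\frac{1+g}{2\zeta},\qquad d=\frac{1+g}{2\zeta}+\frac{\zeta(1-g)}2. \tag{2.1}$$

*(ii) If $\operatorname{Re}g\ge0$ and $|w|\le1$, then $|\bar w-\zeta(1-g)|\le|1+g-\zeta w|$, and the right side is nonzero.*

*Proof of claim (i).* The point $d_*$ maximizes $\log|\psi|$ over $K$. Since $\psi'/\psi=2/(\psi-\psi^{-1})$, the derivative of $\log|\psi|$ at $d_*$ in the direction $d-d_*$ is $-\operatorname{Re}g$. By convexity of $K$ it is nonpositive. The identities follow by substituting $2d_*=\zeta+\zeta^{-1}$.

*Proof of claim (ii).* Expansion gives
$$|1+g-\zeta w|^2-|\bar w-\zeta(1-g)|^2=(1-|\zeta|^2)(1+|g|^2-|w|^2)+2\big(1+|\zeta|^2-2\operatorname{Re}(\zeta w)\big)\operatorname{Re}g.$$
Both terms are nonnegative. Also $\operatorname{Re}(1+g-\zeta w)\ge1-|\zeta|>0$. $\square$

We first treat a single parameter. The next definition lists the properties of elliptic discretizations that we use. Symmetric diagonal scaling changes $\mathcal J$ and $\mathcal L_W$ only by a similarity.

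**Definition 2.3.** Let $0<h\le1\le C$. A matrix $A$ is *of second order*, with mesh size $h$ and constant $C$, if after a symmetric positive diagonal scaling $A=S+P$, where $S$ is real symmetric positive definite with unit diagonal and, for all complex $x$:

- (a) $\|S\|\le C$ and $h^2\|S^{-1}\|_F\le C$;
- (b) $|x^*(S_L-S_L^T)x|\le C\|x\|_S\|x\|$, where $S_L$ is the strictly lower part of $S$;
- (c) $|x^*Px|\le Ch\|x\|_S\|x\|$ and $\|\,|P|\,\|\le Ch$, where $|P|$ is the entrywise modulus.

**Theorem 2.4.** *For all $C\geq 1$ and $\delta\in(0,1]$ there are $\kappa_0\ge1$ and $c>0$ with the following property. Let $A$ be of second order with mesh size $h$ and constant $C$. Suppose that $|\theta|=1$, $\operatorname{Re}\theta\ge\delta$, and*
$$\operatorname{Re}\big[\theta(1-\mu)\big]\ge\delta h^2\qquad\text{for all }\mu\in\sigma(\mathcal J). \tag{2.2}$$
*Then, for $\kappa_0\le\kappa\le1/h$,*
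$$\omega=\frac2{1+\kappa\bar\theta h}\qquad\text{gives}\qquad\rho(\mathcal L_\omega)\le1-\frac{ch}{\kappa}.$$

*Proof.* Implied constants depend only on $C$ and $\delta$, and not on $\kappa$. We enlarge $\kappa_0$ as needed. In particular $Ch\le1/2$, so $\|D-I\|\le1/2$.

Put $\tau=\kappa\bar\theta h$, so that $|\tau|\le1$ and $2M=A+\tau D+F-E$. An eigenpair $(\lambda,x)$ of $\mathcal L_\omega$ with $\|x\|=1$ satisfies
$$(1+\lambda)Ax=(1-\lambda)(\tau D+F-E)x. \tag{2.3}$$
Let $e=\|x\|_S$. By (a), $h/\sqrt C\le e\le\sqrt C$. Define
$$a=x^*Ax,\qquad t=x^*(\tau D+F-E)x,$$
so that $\lambda(t+a)=t-a$. The matrix $F-E$ is the sum of the real skew-symmetric matrix $S_L-S_L^T$ and a matrix bounded entrywise by $|P|$. Hence (b) and (c) give
$$|a-e^2|\le Che,\qquad t=\tau+i\chi+\mathcal O(h),\qquad\chi\in\mathbb R,\quad|\chi|\le Ce. \tag{2.4}$$
It suffices to bound $1-|\lambda|^2$ below by a constant multiple of $h/\kappa$. We distinguish two cases.

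*Case 1: $e\ge2Ch/\delta$.* We have $a=\mathcal O(e^2)$ and $\operatorname{Im}a=\mathcal O(he)$. For large $\kappa_0$,
$$\operatorname{Re}(\bar ta)=\kappa h\operatorname{Re}(\theta a)+\chi\operatorname{Im}a+\mathcal O(he^2)\ge\tfrac12\kappa\delta he^2-\mathcal O(he^2)\ge\tfrac14\kappa\delta he^2.$$
Also $|t+a|=\mathcal O(\kappa e)$. The required bound follows from $1-|\lambda|^2=4\operatorname{Re}(\bar ta)/|t+a|^2$.

*Case 2: $e<2Ch/\delta$.* Now $a=\mathcal O(h^2)$ and $t=\tau+\mathcal O(h)$, so $|t|\ge\kappa h/2$ for large $\kappa_0$. Thus $\lambda\ne-1$, and
$$z:=\frac{1-\lambda}{1+\lambda}=\frac at=\mathcal O(h/\kappa),\qquad w:=\frac{\tau z}{h^2}=\mathcal O(1).$$
We show that $w$ is close to one of the numbers $w_j=(1-\mu_j)/h^2$, $\mu_j\in\sigma(\mathcal J)$.

Equation (2.3) reads $(A-wh^2D)x=z(F-E)x$. By (a)–(c), $|y^*(F-E)y|=\mathcal O(h^{-1})\|y\|_S^2$ for all $y$. The norm of a matrix is at most twice its numerical radius, so $\|S^{-1/2}(F-E)S^{-1/2}\|=\mathcal O(h^{-1})$. With
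$$\hat A=S^{-1/2}AS^{-1/2},\qquad\hat D=h^2S^{-1/2}DS^{-1/2},$$
we obtain
$$\|(\hat A-w\hat D)S^{1/2}x\|\le\mathcal O(1/\kappa)\,\|S^{1/2}x\|. \tag{2.5}$$

By (c), $\operatorname{Re}y^*(A+C^2h^2D)y\ge\frac12\|y\|_S^2$. Hence $Y=\hat A+C^2\hat D$ satisfies $\|Y^{-1}\|\le2$. Write
$$\hat A-w\hat D=Y(I-X),\qquad X=(w+C^2)Y^{-1}\hat D.$$
Since $\|\hat D\|_F\le h^2\|D\|\|S^{-1}\|_F$, we have $\|X\|_F=\mathcal O(1)$. The eigenvalues of $I-X$ are $(w_j-w)/(w_j+C^2)$.

If $|w_j-w|\ge\delta/2$ for all $j$, these eigenvalues have modulus at least $\delta/(\delta+2|w+C^2|)$. Lemma 2.1 then gives $\|(\hat A-w\hat D)^{-1}\|=\mathcal O(1)$, which contradicts (2.5) for large $\kappa_0$.

Therefore $|w_j-w|<\delta/2$ for some $j$, and (2.2) yields $\operatorname{Re}(\theta w)\ge\delta/2$. Since $z=\theta wh/\kappa$ and $|z|\le1$ for large $\kappa_0$,
$$1-|\lambda|^2=\frac{4\operatorname{Re}z}{|1+z|^2}\ge\frac{\delta h}{2\kappa}.\qquad\square$$

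**Corollary 2.5.** *Consider a family of second-order matrices with a common constant $C$. Suppose that $\rho(I-\gamma D^{-1}A)\le1-c_0h^2$ for fixed $\gamma\in\mathbb C$ and $c_0>0$. Then there are $\tau_0\in\mathbb C$ and $c>0$ such that $\omega=2/(1+\tau_0h)$ gives $\rho(\mathcal L_\omega)\le1-ch$ for all small $h$.*

*Proof.* The eigenvalues $1-\gamma(1-\mu)$ have mean $1-\gamma$, so $\operatorname{Re}\gamma>0$. They also satisfy $\operatorname{Re}[\gamma(1-\mu)]\ge c_0h^2$. Apply Theorem 2.4 with $\theta=\gamma/|\gamma|$ and $\kappa=\kappa_0$. $\square$

**Remark 2.1.** A half-plane condition cannot be avoided. Let $A$ be consistently ordered and let $\rho(\mathcal L_\omega)<1$, with $\omega=2/(1+\tau)$. Young's relation $(\lambda+\omega-1)^2=\lambda\omega^2\mu^2$ places $\sigma(\mathcal J)$ inside the ellipse $\{\cos t+i\tau\sin t\}$. The tangent at $1$ then gives $\operatorname{Re}[\bar\tau(1-\mu)]>0$.

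We now allow the parameter to vary from node to node, and obtain sharp constants. We assume
$$A=D-E-E^*,\qquad|x^*Ex|\le\tfrac12\|x\|^2\quad\text{for all }x. \tag{2.6}$$
The inequality holds in every ordering if $\rho(|E+E^*|)\le1$.

**Theorem 2.6.** *Let $K$ and $\zeta$ be as in Lemma 2.2. Let $A$ satisfy (2.6) with all $d_j\in K$, and choose $\omega_j$ by (1.3).*

*(i) We have $\rho(\mathcal L_W)\le|\zeta|$.*

*(ii) If $A$ is consistently ordered, then*
$$\rho(\mathcal L_W)\le|\zeta|^2=\max_{d\in K}|1-\omega_{\rm opt}(1/d)|.$$
*In a red–black ordering, moreover, $\|\mathcal L_W^m\|\le(1+8m)|\zeta|^{2m-1}$ for $m\geq 1$.*

*(iii) The factor $|\zeta|^2$ is optimal. Over all red–black systems satisfying the hypotheses, the supremum of the relative error after $m$ sweeps from $x_0=0$ is at least $|\zeta|^{2m}$. This holds even if the parameters depend on the system, the node and the sweep, and the iterates are combined linearly in any way.*

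*Proof.* Let $G=\operatorname{diag}(g_j)$, where $g_j$ corresponds to $d_j$ as in Lemma 2.2(i). By (2.1),
$$M=\frac{I+G}{2\zeta}-E,\qquad M-A=E^*-\frac{\zeta(I-G)}2. \tag{2.7}$$

*Proof of claim (i).* Let $\lambda Mx=(M-A)x$ with $\|x\|=1$. Put $g=x^*Gx$ and $w=2x^*Ex$. Then
$$\lambda(1+g-\zeta w)=\zeta\big(\bar w-\zeta(1-g)\big),$$
and Lemma 2.2(ii) gives $|\lambda|\le|\zeta|$.

*Proof of claim (ii).* Let $\Phi=\operatorname{diag}(\zeta^{\ell_j})$. Then $\Phi^{-1}E\Phi=\zeta^{-1}E$ and $\Phi^{-1}E^*\Phi=\zeta E^*$. Thus (2.7) gives
$$\Phi^{-1}\mathcal L_W\Phi=\zeta^2\mathcal L',\qquad\mathcal L'=(I+G-2E)^{-1}(2E^*-I+G). \tag{2.8}$$
Here $\mathcal L'$ is the SOR matrix of $H=I-E-E^*$ with parameters $\omega_j'=2/(1+g_j)$. We have $0\le H\le2I$ and $|1-\omega'_j|\le1$.

Relaxing node $j$ in the system $Hx=0$ changes $x^*Hx$ by
$$-\big(1-|1-\omega_j'|^2\big)\,|(Hx)_j|^2\le0. \tag{2.9}$$
So $\rho(\mathcal L')\le1$ when $H$ is definite. The general case follows by replacing $E$ with $tE$ and letting $t\uparrow1$.

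In a red–black ordering, each half-sweep moves the current vector $x$ by at most
$$2\|Hx\|\le2\sqrt2\,(x^*Hx)^{1/2}\le4\|x_0\|.$$
Hence $\|\mathcal L'^m\|\le1+8m$. Finally, $\|\Phi\|\|\Phi^{-1}\|\le1/|\zeta|$.

*Proof of claim (iii).* Take $A=\operatorname{tridiag}(-\frac12,d_*,-\frac12)$, with the odd nodes relaxed first, and let $b$ be the first coordinate vector. The solution is proportional to $(\zeta^j-\zeta^{2n+2-j})_{j=1}^n$. All iterates produced by $m$ sweeps vanish for $j>2m$. As $n\to\infty$, the norm of the solution on these nodes, divided by its full norm, tends to $|\zeta|^{2m}$. $\square$

Claim (i) extends Kahan's upper bound [13] for Stieltjes matrices to complex, nonconstant diagonals.

**Remark 2.2.** Formula (1.3) says that $1/\omega_j$ is the *first-order Taylor polynomial* of $1/\omega_{\rm opt}(\mu)$ at the worst point $\mu=1/d_*$, evaluated at $\mu=1/d_j$. Using $\omega_{\rm opt}(1/d_j)$ itself can be unstable. To see this, take $n=2$, $E_{21}=1$ and $\psi(d_j)=\zeta_j=re^{-i\vartheta_j}$, with $0<\vartheta_1<\vartheta_2<\pi$. With $\omega_j=1+\zeta_j^2$, the eigenvalues solve
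$$(\lambda+\zeta_1^2)(\lambda+\zeta_2^2)=4\zeta_1\zeta_2\lambda.$$
Thus $\lambda=\zeta_1\zeta_2\nu$, where $\nu+\nu^{-1}=4-2\cos(\vartheta_2-\vartheta_1)>2$. The iteration diverges for $r$ close to $1$. Yet both $d_j$ lie in the open upper half-plane, so (1.3) converges.

For undamped waves, some $d_j$ lie on $[-1,1]$, and we must let $\zeta$ reach the unit circle.

**Theorem 2.7.** *Let $A=D-E-E^*$ be nonsingular, with $d_j\ne0$ and $\operatorname{Im}d_j\ge0$. Let $\zeta=e^{-i\vartheta}$ with $0<\vartheta<\pi$. Choose $p_j>0$ so that*
$$H=\operatorname{diag}(p_j)-\zeta E-\bar\zeta E^*$$
*is positive definite, and set*
$$\omega_j=\frac{(1-\zeta^2)\,d_j}{d_j-\zeta p_j}. \tag{2.10}$$

*(i) We have $\|\mathcal L_W\|_H\le1$. Moreover, $\rho(\mathcal L_W)<1$ unless $H^{-1}A$ has a real eigenvalue.*

*(ii) The average $\bar x_m=(x_0+\dots+x_{m-1})/m$ satisfies*
$$\|\bar x_m-A^{-1}b\|_H\le\frac{1+\|H^{1/2}A^{-1}H^{1/2}\|}{m\sin\vartheta}\,\|x_0-A^{-1}b\|_H.$$

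*Proof.* Direct substitution gives $(1-\zeta^2)M=A-\zeta H$. Hence, with $\hat A=H^{-1/2}AH^{-1/2}$,
$$H^{1/2}\mathcal L_WH^{-1/2}=\zeta^2(\hat A-\bar\zeta I)(\hat A-\zeta I)^{-1}. \tag{2.11}$$
For every $y$,
$$\|(\hat A-\zeta I)y\|^2-\|(\hat A-\bar\zeta I)y\|^2=4\sin\vartheta\,\operatorname{Im}(y^*\hat Ay)\ge0.$$
So (2.11) has norm at most $1$. Its eigenvalues are $\zeta^2(t-\bar\zeta)/(t-\zeta)$ with $t\in\sigma(\hat A)$, and these have modulus $1$ only for real $t$. This proves (i).

The error of $\bar x_m$ is obtained by applying $m^{-1}(I-\mathcal L_W)^{-1}(I-\mathcal L_W^m)$ to the initial error. Now
$$(I-\mathcal L_W)^{-1}=A^{-1}M=\frac{I-\zeta A^{-1}H}{1-\zeta^2},\qquad|1-\zeta^2|=2\sin\vartheta,$$
and $\|I-\mathcal L_W^m\|_H\le2$. This proves (ii). $\square$

Averaging and restarting require one extra vector and no inner products.

## 3 Examples: damped and undamped Helmholtz equations

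### 3.1 Finite elements with a single parameter

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz polytope. Impose a homogeneous Dirichlet condition on a closed, possibly empty, union of faces $\Gamma_D$. Consider the form
$$\mathcal B(u,v)=\int_\Omega\big(\mathbf a\nabla u\cdot\nabla\bar v+(\mathbf c\cdot\nabla u)\bar v+qu\bar v\big)+\int_{\partial\Omega}ru\bar v.$$
The matrix $\mathbf a$ is bounded, real symmetric and uniformly positive definite. The coefficients $\mathbf c,q,r$ are bounded and complex.

Let $A$ be the Galerkin matrix in the nodal basis $\{\varphi_j\}$ of Lagrange elements of fixed degree. The meshes are simplicial, shape-regular and quasi-uniform, with fixed constants and size $h\le1$.

**Lemma 3.1.** *The matrix $A$ is of second order, with a constant independent of the mesh and of the ordering.*

*Proof.* Let $s(u,v)=\int_\Omega(\mathbf a\nabla u\cdot\nabla\bar v+u\bar v)$. Scale each $\varphi_j$ to unit $s$-norm, and let $S$ be the matrix of $s$ in the scaled basis. Since $s(\varphi_j,\varphi_j)\asymp h^{d-2}$, a function $u=\sum u_j\varphi_j$ with scaled coefficient vector $x$ satisfies
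$$\|x\|_S\asymp\|u\|_{H^1},\qquad h\|x\|\asymp\|u\|_{L^2}.$$

(a) Sparsity bounds $\|S\|$. By the min–max principle and Weyl's law for the Neumann Laplacian, the $j$th smallest eigenvalue of $S$ is at least a constant times $h^2j^{2/d}$. The series $\sum j^{-4/d}$ converges, which bounds $h^2\|S^{-1}\|_F$.

(b) In any ordering,
$$x^*(S_L-S_L^T)x=2i\sum_{j>l}s(\varphi_l,\varphi_j)\operatorname{Im}\big[\bar u_j(u_l-u_j)\big].$$
Only nodes in a common element contribute. For these, $|s(\varphi_l,\varphi_j)|\lesssim h^{d-2}$, and $h^{d-2}|u_l-u_j|^2$ is bounded by a constant times $\int|\nabla u|^2$ over that element. The Cauchy–Schwarz inequality gives (b).

(c) The matrix $P=A-S$ is sparse with entries $\mathcal O(h)$. The trace inequality $\|u\|_{L^2(\partial\Omega)}^2\lesssim\|u\|_{H^1}\|u\|_{L^2}$ gives $|x^*Px|\lesssim\|u\|_{H^1}\|u\|_{L^2}$. $\square$

Corollary 2.5 therefore applies to all these discretizations. For Helmholtz problems, we can also verify the half-plane condition.

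**Theorem 3.2.** *Let $\mathbf c=0$, let $\mathbf a$ be Lipschitz, and let $\operatorname{Im}q\ge0$ and $\operatorname{Im}r\ge0$. Suppose that $\operatorname{Im}q>0$ on a nonempty open subset of $\Omega$, or that $\operatorname{Im}r>0$ on a nonempty open subset of $\partial\Omega\setminus\Gamma_D$. Then there are $\tau_0\in\mathbb C$ and $c,h_0>0$ such that, for every mesh with $h\le h_0$ and every ordering,*
$$\omega=\frac2{1+\tau_0h}\qquad\text{gives}\qquad\rho(\mathcal L_\omega)\le1-ch.$$
*The constants depend on the domain, the coefficients, the degree and the mesh constants.*

The undamped impedance problem is the case $q=-k(\vec x)^2$ with $r$ positive imaginary on part of the boundary. The wavenumber may be arbitrarily large and discontinuous, and the geometry may be trapping.

*Proof.* We use the unique continuation theorem [11, §17.2] in the following form. Let $\mathbf a$ be Lipschitz, real symmetric and positive definite on a connected open set, and let $p$ be bounded. Then an $H^1_{\rm loc}$ solution of $-\nabla\cdot(\mathbf a\nabla u)+pu=0$ that vanishes on a nonempty open subset vanishes identically.

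Let $\mu\in\sigma(\mathcal J)$ and $w=(1-\mu)/h^2$, so that $Ax=wh^2Dx$. Normalize $h\|x\|=1$ and put $\eta=\|x\|_S$. Definition 2.3 gives $1\lesssim\eta\lesssim h^{-1}$ and
$$x^*Ax=w\,(1+\mathcal O(h)),\qquad w=\eta^2+\mathcal O(\eta). \tag{3.1}$$
Let $\Sigma$ be the closed set of all finite limits of such $w$ along sequences of meshes with $h\to0$.

We claim that $\operatorname{Im}w>0$ on $\Sigma$. Let $w_h\to w$. By (3.1), the corresponding finite element functions $u_h$ are bounded in $H^1$, and $\|u_h\|_{L^2}\asymp1$. A subsequence converges to some $u\ne0$, weakly in $H^1$ and strongly in $L^2(\Omega)$ and $L^2(\partial\Omega)$. Passing to the limit in (3.1),
$$\operatorname{Im}w=\int_\Omega(\operatorname{Im}q)|u|^2+\int_{\partial\Omega}(\operatorname{Im}r)|u|^2\ge0.$$
Suppose that equality holds. Then $u$ vanishes on the absorbing set.

Let $v\in C_c^\infty(\mathbb R^d\setminus\Gamma_D)$, with nodal values $v_j$ and interpolant $v_h$. The eigenvalue equation and norm equivalence on each element give
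$$|\mathcal B(u_h,v_h)|\lesssim h^d\sum_j|u_{h,j}|\,|v_j|\lesssim\int_\Omega|u_h|\,\big(|v|+h\|\nabla v\|_\infty\big).$$
In the limit, $|\mathcal B(u,v)|\lesssim\int_\Omega|u||v|$. By the Hahn–Banach theorem in $L^1(|u|\,dx)$, there is a bounded $p$ such that $\mathcal B(u,v)=\int_\Omega pu\bar v$ for all such $v$. Thus $u$ solves
$$-\nabla\cdot(\mathbf a\nabla u)+(q-p)u=0.$$

If the absorbing set is in the interior, unique continuation gives $u=0$. If it is on the boundary, take a small ball $U$ centered on it, meeting $\partial\Omega$ only in that set. Extend $\mathbf a$ to $U$ as a Lipschitz positive definite matrix, and extend $u$ by zero. The extension is a weak $H^1$ solution on $\Omega\cup U$, so again $u=0$. This contradiction proves the claim.

By (3.1), the set $\Sigma\cap\{\operatorname{Re}w\le1\}$ is compact, so $\operatorname{Im}w$ has a positive lower bound on it. For a small $\phi>0$ and $\theta=\sin\phi-i\cos\phi$, we therefore have
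$$\operatorname{Re}(\theta w)=\sin\phi\operatorname{Re}w+\cos\phi\operatorname{Im}w\ge\sin\phi\qquad\text{on all of }\Sigma.$$
Put $\delta=\frac12\sin\phi$. If (2.2) failed along a sequence $h\to0$, the offending values $w$ would be bounded, by (3.1). They would then have a limit in $\Sigma$ with $\operatorname{Re}(\theta w)\le\delta$, which is impossible. So (2.2) holds for small $h$, and Theorem 2.4 applies with $\kappa=\kappa_0$. $\square$

**Remark 3.1.** Some absorption is necessary. Let $A$ be Hermitian and indefinite with positive diagonal. If $|1-\omega|\le1$, the computation (2.9) shows that $x^*Ax$ never increases, so an error with $x^*Ax<0$ cannot tend to zero. If $|1-\omega|>1$, then $|\det\mathcal L_\omega|>1$. Hence no complex $\omega$ gives convergence.

### 3.2 A damped heterogeneous medium

Discretize $-\Delta u-(1-i\alpha)k(\vec x)^2u=f$, with $\alpha>0$ and Dirichlet conditions, by the five-point stencil. After multiplication by $h^2/4$, condition (2.6) holds in every ordering, and
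$$d_j=1-(1-i\alpha)k_j^2h^2/4.$$
Let $k_{\min}=\min k_j>0$. The $d_j$ span a segment $K$ on a ray from $1$ into the upper half-plane. The function $|d-1|+|d+1|$ is convex on this ray and minimal at $1$. Hence $d_*$ is the entry belonging to $k_{\min}$.

For a consistent ordering, Theorem 2.6 gives $R_\infty(\mathcal L_W)\ge-2\log|\zeta|$, where
$$-2\log|\zeta|\sim k_{\min}h\,\big(\sqrt{1+\alpha^2}-1\big)^{1/2},\qquad k_{\min}h\to0.$$
For small $\alpha$ this is approximately $\alpha k_{\min}h/\sqrt2$. The constant-coefficient rate of [10] thus persists, with $k=k_{\min}$, whatever the contrast or roughness of the medium. In any other ordering the guaranteed rate is half as large.

### 3.3 The undamped equation, uniformly in the wavenumber

Divide the unit square into $N\times N$ cells, $N\ge2$. Let $h=1/N$, $1\le k\le N$ and $\varepsilon=kh$. Consider
$$-\Delta u-k(\vec x)^2u=f,\qquad\partial_nu+iku=0\ \text{ on the boundary},\qquad0\le k(\vec x)\le k.$$
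The cell-centered five-point scheme, with boundary values taken from the adjacent cells, gives
$$A=T-V+i\varepsilon\Gamma.$$
Here $T$ is the graph Laplacian of the grid, $V$ is diagonal with $0\le V\le\varepsilon^2I$, and the diagonal matrix $\Gamma$ counts the boundary edges of each cell. We use (2.10) with $\vartheta=\varepsilon$ and $p_j=T_{jj}+\varepsilon^2$.

**Theorem 3.3.** *The following hold in every ordering.*

*(i) The matrix $A$ is nonsingular, and $\rho(\mathcal L_W)<1$.*

*(ii) With $S=T+\varepsilon^2I$, we have $S/9\le H\le9S$. The average $\bar x_m$ halves the error in the $H$-norm whenever $m\ge67/\varepsilon+86\,\varepsilon\|A^{-1}\|$.*

*(iii) If the wavenumber is constant, $V=\varepsilon^2I$, then $\|A^{-1}\|\le5N/\varepsilon$. Hence $m=500N$ suffices for all $1\le k\le N$.*

*Proof.* Summing over neighboring cells $j>l$,
$$x^*Hx=\sum|x_j-\zeta x_l|^2+\varepsilon^2\|x\|^2.$$
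Since $|1-\zeta|\le\varepsilon$ and each cell has at most four neighbors, $S/9\le H\le9S$.

*Proof of claim (i).* Let $Ax=tHx$ with $t$ real. Then $\operatorname{Im}x^*Ax=0$, so $x$ vanishes on the boundary cells. The entries of $A-tH$ that couple neighbors are $t\zeta-1$ or $t\bar\zeta-1$, and these are nonzero. So $x$ vanishes on each column of the grid in turn. The case $t=0$ shows that $A$ is nonsingular, and Theorem 2.7(i) applies.

*Proof of claim (ii).* Put $A_+=S+i\varepsilon\Gamma$ and $U=A_+-A$. Then
$$\|U\|\le2\varepsilon^2,\qquad\|S^{1/2}A_+^{-1}S^{1/2}\|\le1,\qquad\|S^{-1/2}\|\le1/\varepsilon.$$
The identity
$$A^{-1}=A_+^{-1}+A_+^{-1}UA_+^{-1}+A_+^{-1}UA^{-1}UA_+^{-1}$$
gives $\|H^{1/2}A^{-1}H^{1/2}\|\le9(3+4\varepsilon^2\|A^{-1}\|)$. Now apply Theorem 2.7(ii), with $\sin\varepsilon\ge0.84\,\varepsilon$.

*Proof of claim (iii).* We use a discrete version of the Rellich multiplier argument for the continuous problem [15]. For a matrix $B$, write $\operatorname{Re}B=(B+B^*)/2$.

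For $u\in\mathbb C^N$, put $v_j=u_{j+1}-u_j$ for $1\le j<N$, and $v_0=v_N=0$. Define
$$(T_0u)_j=v_{j-1}-v_j,\qquad(Q_0u)_j=\tfrac12\big(j-\tfrac{N+1}2\big)(v_{j-1}+v_j),$$
and let $\Gamma_0$ be the projection onto the two end coordinates. Summation by parts gives
$$\operatorname{Re}(Q_0^*T_0)=\tfrac12T_0,\qquad\operatorname{Re}Q_0=-\tfrac12I+\tfrac N4\Gamma_0+\tfrac14T_0.$$
Directly from the definitions,
$$\Gamma_0Q_0=\tfrac{N-1}4\Gamma_0T_0,\qquad Q_0^*Q_0\le\tfrac{N^2}4T_0.$$
Let subscripts $1,2$ denote these operators acting in the two grid directions. Then $T=T_1+T_2$ and $\Gamma=\Gamma_1+\Gamma_2$. With $Q=Q_1+Q_2$ and $Y=\Gamma_1T_2+\Gamma_2T_1\ge0$,
$$\operatorname{Re}\big[Q^*(T-\varepsilon^2I)\big]=\varepsilon^2I+\tfrac N4Y+\tfrac12T_1T_2-\tfrac{N\varepsilon^2}4\Gamma-\tfrac{\varepsilon^2}4T. \tag{3.2}$$

Let $Au=f$ and $\phi=\|f\|\|u\|$. We may assume $\|f\|\le\varepsilon^2\|u\|$, since otherwise $\|u\|\le\|f\|/\varepsilon^2\le N\|f\|/\varepsilon$. The imaginary and real parts of $u^*Au=u^*f$ give
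$$\varepsilon\,u^*\Gamma u\le\phi,\qquad u^*Tu\le2\varepsilon^2\|u\|^2,$$
and therefore $\|Qu\|\le N\varepsilon\|u\|$. Test $Au=f$ with $Qu$, and use (3.2), $T_1T_2\ge0$ and $\varepsilon\le1$. This yields
$$\tfrac12\varepsilon^2\|u\|^2+\tfrac N4u^*Yu\le\tfrac54N\varepsilon\phi+\varepsilon\,|\operatorname{Im}u^*\Gamma Qu|. \tag{3.3}$$

We split the last term into normal and tangential parts. For $j=1,2$, testing $Au=f$ with $\Gamma_ju$ gives
$$|\operatorname{Im}u^*\Gamma_jT_ju|=|\operatorname{Im}u^*\Gamma_jf-\varepsilon u^*\Gamma_j\Gamma u|\le2\phi.$$
So the normal part satisfies
$$\varepsilon\,|\operatorname{Im}u^*(\Gamma_1Q_1+\Gamma_2Q_2)u|\le N\varepsilon\phi.$$
For the tangential part, the Cauchy–Schwarz inequality gives
$$\varepsilon\,|u^*(\Gamma_1Q_2+\Gamma_2Q_1)u|\le\tfrac{N\varepsilon}2(u^*\Gamma u)^{1/2}(u^*Yu)^{1/2}\le\tfrac N4u^*Yu+\tfrac14N\varepsilon\phi.$$
Substituting into (3.3), we find $\frac12\varepsilon^2\|u\|^2\le\frac52N\varepsilon\phi$, that is, $\|u\|\le5N\|f\|/\varepsilon$. The bound on $m$ follows from (ii) and $1/\varepsilon\le N$. $\square$

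**Remark 3.2.** The constant $500$ has not been optimized, but the order $N$ cannot be improved in a red–black ordering. Take as initial error a discrete plane wave $e^{i\xi j_1}$ with $2-2\cos\xi=\varepsilon^2$. Its residual is supported on the boundary cells. After $m$ sweeps with any parameters, the error is unchanged in every cell more than $2m$ cells away from them.

## 4 Concluding remarks

The square-root speed-up of SOR does not depend on a line-segment spectrum, on consistent ordering or on definiteness. For the finite element matrices of Section 3.1, it follows from the half-plane condition that governs damped Jacobi. Helmholtz problems with Lipschitz principal part and no gain satisfy this condition as soon as they absorb on some open set. For matrices satisfying (2.6), nodewise parameters give more precise information. In a consistent ordering, a heterogeneous diagonal is solved at least as fast as the worst constant one in its convex hull, provided that hull avoids $[-1,1]$.

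The results have limits. The parameter and constants in Theorem 3.2 come from a compactness argument and are not explicit in the wavenumber. The bound that is uniform in the wavenumber uses averaging, and is proved for the constant-coefficient five-point problem. For variable media, Theorem 3.3 expresses the count in terms of $\|A^{-1}\|$. Perfectly matched layers have a complex principal part and are not covered.

It remains open whether unaveraged SOR can be made uniform in the wavenumber, and whether (1.3) has an analogue that optimizes multigrid smoothing in heterogeneous media.

## References

[1] D. Appelö, F. Garcia and O. Runborg. WaveHoltz: iterative solution of the Helmholtz equation via the wave equation. *SIAM J. Sci. Comput.* 42, 2020.

[2] Z.-Z. Bai, J.-F. Yin and Y.-F. Su. A shift-splitting preconditioner for non-Hermitian positive definite matrices. *J. Comput. Math.* 24, 2006.

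[3] L. W. Ehrlich. An ad hoc SOR method. *J. Comput. Phys.* 44, 1981.

[4] O. G. Ernst and M. J. Gander. Why it is difficult to solve Helmholtz problems with classical iterative methods. In *Numerical Analysis of Multiscale Problems*. Springer, 2012.

[5] G. J. Fix and K. Larsen. On the convergence of SOR iterations for finite element approximations to elliptic boundary value problems. *SIAM J. Numer. Anal.* 8, 1971.

[6] P. R. Garabedian. Estimation of the relaxation factor for small mesh size. *Math. Tables Aids Comput.* 10, 1956.

[7] M. I. Gil'. *Operator Functions and Localization of Spectra*. Springer, 2003.

[8] A. Hadjidimos and N. S. Stylianopoulos. Optimal semi-iterative methods for complex SOR with results from potential theory. *Numer. Math.* 103:591–610, 2006.

[9] L. R. Hocking and C. Greif. Optimal complex relaxation parameters in multigrid for complex-shifted linear systems. *SIAM J. Matrix Anal. Appl.* 42:475–502, 2021.

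[10] L. R. Hocking and C. Greif. Convergence analysis of optimal SOR for a class of consistently ordered 2-cyclic matrices with complex spectra. arXiv:2508.02052, 2025.

[11] L. Hörmander. *The Analysis of Linear Partial Differential Operators III*. Springer, 1985.

[12] M. Jakobsen. Cayley-transform analysis and numerical validation of the convergent Born series for the Helmholtz equation. arXiv:2604.20282, 2026.

[13] W. Kahan. *Gauss–Seidel Methods of Solving Large Systems of Linear Equations*. PhD thesis, University of Toronto, 1958.

[14] B. Kredell. On complex successive overrelaxation. *BIT* 2:143–152, 1962.

[15] J. M. Melenk. *On Generalized Finite Element Methods*. PhD thesis, University of Maryland, 1995.

[16] C. C. Stolk. A time-domain preconditioner for the Helmholtz equation. *SIAM J. Sci. Comput.* 43, 2021. arXiv:2006.16861.

[17] R. S. Varga. *Matrix Iterative Analysis*. Prentice-Hall, 1962.

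[18] D. M. Young. Iterative methods for solving partial difference equations of elliptic type. *Trans. Amer. Math. Soc.* 76, 1954.
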